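# A Short Proof of the Convergence Guarantee for Truth Discovery with Randomized Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When many sources describe the same entities, their claims disagree, and the true values have to be estimated. Xiao, Gao, Wang, Wang, Su and Liu modeled such claims by a randomized Gaussian mixture model (RGMM). Their main theorem says that expectation-maximization (EM) with $S$ sources converges linearly to a ball of radius $O(S^{-1/2})$ around the truths. We give a short, self-contained proof from two elementary facts about the posterior mean of a source's bias: it is a contraction, and it changes little when the bias distribution is replaced by a sample. The proof needs no covering numbers and no condition on the signal-to-noise ratio, the bias size, the starting point or the number of sources. We also settle an accompanying claim that the contraction factor is exponentially small in the signal-to-noise ratio. It holds when the bias is small enough in terms of the other parameters, and it is false if the hypotheses are read with fixed thresholds.

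**Keywords:** Truth Discovery; EM Algorithm; Global Convergence

## 1. INTRODUCTION

Forecasters, sensors and web sites often report different values for the same quantity. *Truth discovery* is the task of recovering the correct values when the quality of each source is unknown. Most methods for it are iterative, so one wants to know where the iteration ends and how fast it gets there.

Xiao et al. [15] addressed this question for the RGMM, in which a claim is the truth plus a uniform bias plus Gaussian noise. Their argument has three stages:

1. They bound the population EM operator by expanding its weights and estimating four Gaussian integrals, partly with estimates imported from [2].
2. They compare the sample and population operators uniformly, using a covering-number inequality from [14].
3. They take a union bound over the iterations.

We work instead with a single function, the posterior mean $m$ of the bias, and prove two facts about it.

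(i) The map $m$ is a contraction everywhere. Its derivative is the variance of a truncated Gaussian, which one rotation of the plane bounds.

(ii) Replacing the bias distribution by $S$ draws changes $m$ by $O(S^{-1/2})$. This follows from the exponential series and the variance of a sample mean.

Fact (i) applies to each claim separately, before any averaging. The sample operator therefore never has to be compared with the population operator, and Markov's inequality finishes the proof. Fact (ii) accounts for the dependence of every mixture weight on all $S$ biases, which Appendix B of [15] leaves out.

Section 2 discusses earlier work, and Section 3 sets up the model and the algorithm. Section 4 states the results and compares them with those of [15]. Section 5 concludes. The whole convergence proof is in Appendices A–C, and Appendix D contains complements that it does not use.

## 2. RELATED WORK

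The theorem is due to Xiao et al. [15], and we know of no other proof of it. They follow the population-to-sample scheme of Balakrishnan, Wainwright and Yu [2], from which we keep the final step of iterating a perturbed contraction. Wu, Yang, Zhao and Zhu [13] analyze sample EM directly, separating an empirical contraction factor from a statistical error at the true parameter. Our decomposition is of the same kind. Global convergence of EM is known for mixtures of two Gaussians [6, 16] and under a logarithmic Sobolev inequality [5]. Those results do not treat a random mixture with as many components as observations.

Our tools are classical. The link between the rate of EM and the posterior variance of the missing data goes back to Dempster, Laird and Rubin [7]. That truncation to an interval does not increase a Gaussian's variance is a case of the Brascamp–Lieb inequality [4]. To get a uniform gap we duplicate the variable and rotate, as in proofs of the GHS inequality [9, 11]. Gaussian mixtures are compared through moment tensors in [3, 8], and $S^{-1/2}$ rates for Gaussian-smoothed empirical measures appear in [10]. Our treatment of a random denominator is standard in self-normalized importance sampling [1].

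Our contribution is the reduction of the theorem to these devices. The convergence proof invokes none of the cited results.

## 3. METHODOLOGY

### 3.1 Problem Formulation

**Input.** There are $N$ entities and $S$ claim vectors $X^1,\dots,X^S\in\mathbb R^N$.

**Output.** The goal is an estimate of the vector of truths $\mu^*\in\mathbb R^N$.

All norms are Euclidean, including those of tensors, which we regard as vectors in $\mathbb R^{N^k}$.

### 3.2 Randomized Gaussian Mixture Model

Fix $C,\sigma>0$, and let $\nu$ be the uniform law on the cube $[-C,C]^N$. The claims are
$$X^s=\mu^*+Z^s,\qquad Z^s=\eta^{J_s}+\sigma G^s, \tag{1}$$
where the biases $\eta^1,\dots,\eta^S\sim\nu$ and the standard Gaussian vectors $G^1,\dots,G^S$ are independent. We allow both sampling schemes that appear in [15]:

- each source reports once, so $J_s=s$;
- the claims are drawn from the equal-weight mixture, so the $J_s$ are i.i.d. uniform on $\{1,\dots,S\}$, independently of the biases and the noise.

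In both cases each $Z^s$ has the law of $Z=\eta+\sigma G$, with $\eta\sim\nu$ and an independent standard Gaussian $G$. The true parameter $\mu^*$ is the maximizer of the population likelihood, called the MLE in [15]. As in the analysis there, $C$ and $\sigma$ are treated as known.

### 3.3 EM Solutions for RGMM

For a probability measure $\rho$ on the cube, define the posterior mean
$$m_\rho(z)=\frac{\int u\,e^{-\|z-u\|^2/2\sigma^2}\rho(du)}{\int e^{-\|z-u\|^2/2\sigma^2}\rho(du)} .$$
It takes values in the cube. We write $m=m_\nu$.

**Sample-EM.** A step uses $S$ i.i.d. biases from $\nu$. Let $\hat\nu$ be their empirical measure and put $\hat m=m_{\hat\nu}$. The update in Eqs. (7) and (9) of [15] is $\mu^{t+1}=M_S(\mu^t)$, where
$$M_S(\mu)=\frac1S\sum_{s=1}^S\big[X^s-\hat m(X^s-\mu)\big]. \tag{2}$$

The analysis in [15] keeps the biases *fixed* across steps, while its Algorithm 1 has them *redrawn* at each step. We cover both. We also allow any dependence between these biases and the claims. For instance, they may be the $\eta^s$ of (1), or their negatives, so the sign convention for the bias does not matter.

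**Population-EM.** With infinitely many sources, the empirical laws of the claims and of the biases are replaced by the true ones:
$$M(\mu)=\mathbb E\big[X-m(X-\mu)\big],\qquad X=\mu^*+Z. \tag{3}$$

## 4. THEORETICAL ANALYSIS

Properties 1 and 2 correspond to the results with the same numbers in [15]. Property 3 limits how small the contraction factor can be. For a standard normal variable $g$, put
$$\lambda=\mathbb E\big[g^2\ \big|\ |g|\le\sqrt2\,C/\sigma\big]. \tag{4}$$
Then $0<\lambda<1$ and $\lambda\le 2C^2/\sigma^2$.

### *Convergence of population-EM*

**PROPERTY 1.** *For every $\mu\in\mathbb R^N$,*
$$\|M(\mu)-\mu^*\|\le\lambda\|\mu-\mu^*\|. \tag{5}$$

PROOF. See §A. □

Since $\lambda^2\le\lambda$, this implies the inequality between squared norms stated in [15].

### *Convergence of sample-EM*

The next statement is the main theorem.

**PROPERTY 2.** *There is a constant $K=K(N,C,\sigma)$ such that, for every $S\ge1$, $\delta\in(0,1)$ and $t\ge0$, with probability at least $1-\delta$,*
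$$\|\mu^t-\mu^*\|\le\lambda^t\|\mu^0-\mu^*\|+\frac1{1-\lambda}\,\frac K\delta\,S^{-1/2}\quad\text{for all }\mu^0\in\mathbb R^N. \tag{6}$$
*With fixed biases, one event of probability at least $1-\delta$ serves for all $t$.*

PROOF. See §B and §C. □

The statement in [15] assumes that $C/\|\mu^*\|$ is small, that $\|\mu^*\|/\sigma^2$ and $S$ are large, and that $\mu^0$ is near $\mu^*$. None of this is needed. Since (6) holds for all starting points at once, it also covers data-dependent ones such as the mean of the claims.

The constant in front of $S^{-1/2}$ is unspecified in the statement in [15], and the one obtained in its Appendix C depends on $t$. Ours is explicit and independent of $t$ and $\mu^*$, although it is exponential in $N$. For $S\ge1/\delta$, the factor $1/\delta$ improves to $O(\sqrt{\log(2/\delta)})$ (§D.2). With independently redrawn biases, no single event can serve for all $t$ (§D.3).

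### *Size of the contraction factor*

Property 1 of [15] also asserts that $\lambda\le\exp(-c\|\mu^*\|/\sigma^2)$ for a universal $c>0$, provided $C/\|\mu^*\|$ is sufficiently small and $\|\mu^*\|/\sigma^2$ is sufficiently large. This has two readings.

If the smallness threshold may depend on $\|\mu^*\|$ and $\sigma$, the assertion follows from (4). Indeed, Properties 1 and 2 hold with $\lambda\le\exp(-\|\mu^*\|/\sigma^2)$ as soon as $2C^2\le\sigma^2\exp(-\|\mu^*\|/\sigma^2)$.

If the thresholds do not depend on $\mu^*$, the assertion is false, because translating the data cannot speed up EM.

**PROPERTY 3.** *Fix $N,C,\sigma$ and a vector $\Delta\ne0$. There is $\lambda_0>0$, independent of $\mu^*$, such that no factor $\lambda<\lambda_0$ satisfies (5) at $\mu=\mu^*+\Delta$. Nor does such a factor satisfy (6) at $\mu^0=\mu^*+\Delta$ and $t=1$ for all large $S$, whatever constant replaces $K/\delta$.*

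PROOF. See §D.1. □

Now let $\|\mu^*\|\to\infty$. Both hypotheses eventually hold, and $\mu^*+\Delta$ lies in the ball of radius $\|\mu^*\|/4$ considered in [15]. Yet $\exp(-c\|\mu^*\|/\sigma^2)$ falls below $\lambda_0^2$, so even the inequality between squared norms fails.

## 5. CONCLUSIONS

The convergence guarantee for EM in the RGMM follows from two short lemmas on the posterior mean of the bias. It holds from every starting point and for all model parameters. The contraction factor is governed by the bias-to-noise ratio $C/\sigma$ and does not depend on the size of the truths.

## APPENDIX

Dividing the claims, biases, parameters and $C$ by $\sigma$, we may assume $\sigma=1$. Put $R=C\sqrt N$, so that every point of the cube has norm at most $R$.

## A. PROOF OF PROPERTY 1

**LEMMA 1.** *For all $z,z'\in\mathbb R^N$, $\ \|m(z)-m(z')\|\le\lambda\|z-z'\|$.*

PROOF. Since $\nu$ is a product measure, $m(z)=(h(z_1),\dots,h(z_N))$. Here $h(x)=\mathbb EU$, where $U$ has density proportional to $e^{-(u-x)^2/2}$ on $[-C,C]$. Differentiating gives $h'(x)=\operatorname{Var}U>0$.

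Let $U'$ be an independent copy of $U$, and put $A=(U+U')/\sqrt2$ and $B=(U-U')/\sqrt2$. Then $\operatorname{Var}U=\mathbb EB^2$, and $(A,B)$ has density proportional to
$$e^{-(a-\sqrt2x)^2/2}\;e^{-b^2/2}\;\mathbf 1\{|a|+|b|\le\sqrt2\,C\}.$$
Given $A$, the variable $B$ is therefore a standard normal conditioned on $|B|\le\sqrt2C-|A|$. The function $r\mapsto\mathbb E[g^2\mid |g|\le r]$ is increasing, since enlarging $r$ adds only larger values of $g^2$. Hence $\mathbb E[B^2\mid A]\le\lambda$, and $0<h'\le\lambda$. □

By Bayes' rule, $m(Z)=\mathbb E[\eta\mid Z]$. Thus $Z-m(Z)=\mathbb E[G\mid Z]$, which gives
$$\mathbb E[Z-m(Z)]=0,\qquad \mathbb E\|Z-m(Z)\|^2\le N. \tag{7}$$
By (3) and (7),
$$M(\mu^*+\Delta)-\mu^*=\mathbb E\big[m(Z)-m(Z-\Delta)\big]. \tag{8}$$
By Lemma 1, this has norm at most $\lambda\|\Delta\|$. □

## B. SAMPLING THE BIASES

**LEMMA 2.** *There is a random variable $D\ge0$, depending only on $\hat\nu$, such that $\mathbb ED^2\le2/S$ and*
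$$\|\hat m(z)-m(z)\|\le 3R\,e^{R^2/2+2R\|z\|}\,D\qquad\text{for all }z\in\mathbb R^N.$$

PROOF. Define
$$T_k=\int u^{\otimes k}e^{-\|u\|^2/2}\,(\hat\nu-\nu)(du),\qquad D^2=\sum_{k\ge0}\frac{\|T_k\|^2}{(2R)^{2k}} .$$
Each $T_k$ is an average of $S$ i.i.d. vectors of norm at most $R^k$, minus its mean. So $\mathbb E\|T_k\|^2\le R^{2k}/S$, and $\mathbb ED^2\le S^{-1}\sum_k4^{-k}\le2/S$.

Let $L(z)=\int e^{\langle z,u\rangle-\|u\|^2/2}\nu(du)$, and define $\hat L$ likewise from $\hat\nu$. Then $m=\nabla L/L$ and $\hat m=\nabla\hat L/\hat L$, so
$$L\cdot(\hat m-m)=\nabla(\hat L-L)-(\hat L-L)\,\hat m. \tag{9}$$
Expand $e^{\langle z,u\rangle}$ in its power series, which converges uniformly on the cube, and use $\|T_k\|\le(2R)^kD$. For every unit vector $v$,
$$|(\hat L-L)(z)|=\Big|\sum_{k\ge0}\frac{\langle T_k,z^{\otimes k}\rangle}{k!}\Big|\le De^{2R\|z\|},$$
$$|\langle\nabla(\hat L-L)(z),v\rangle|=\Big|\sum_{k\ge0}\frac{\langle T_{k+1},z^{\otimes k}\otimes v\rangle}{k!}\Big|\le 2RDe^{2R\|z\|}.$$
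As $\|\hat m\|\le R$, the right side of (9) has norm at most $3RDe^{2R\|z\|}$. Finally, $L\ge e^{-R^2/2}$ by Jensen's inequality, because $\nu$ has mean zero. □

## C. PROOF OF PROPERTY 2

**One step.** Put $w(z)=3R\exp\big(R^2/2+4R^2/\lambda+2R\|z\|\big)$. For all $z$ and $\Delta$,
$$\|m(z)-\hat m(z-\Delta)\|\le\lambda\|\Delta\|+D\,w(z). \tag{10}$$
If $\|\Delta\|\ge2R/\lambda$, this holds because the left side is at most $2R$. Otherwise, add and subtract $m(z-\Delta)$ and apply Lemmas 1 and 2.

Let $\xi=\frac1S\sum_s[Z^s-m(Z^s)]$ and $W=\frac1S\sum_sw(Z^s)$. By (2),
$$M_S(\mu^*+\Delta)-\mu^*=\xi+\frac1S\sum_s\big[m(Z^s)-\hat m(Z^s-\Delta)\big]. \tag{11}$$
So (10) gives, for all $\mu$ at once,
$$\|M_S(\mu)-\mu^*\|\le\lambda\|\mu-\mu^*\|+\varepsilon,\qquad\varepsilon:=\|\xi\|+DW. \tag{12}$$

**The mean error.** If $\mathbb Ef(Z)=0$, then
$$\mathbb E\Big\|\frac1S\sum_sf(Z^s)\Big\|^2\le\frac2S\,\mathbb E\|f(Z)\|^2. \tag{13}$$
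To see this, expand the square and condition on the indices $J_s$. A pair $(s,s')$ with $J_s\ne J_{s'}$ contributes zero, by independence. Any other pair contributes at most $\mathbb E\|f(Z)\|^2/S^2$, and the expected number of such ordered pairs is at most $S+S(S-1)/S\le2S$.

By (7) and (13), $\mathbb E\|\xi\|\le\sqrt{2N/S}$. By convexity, $\mathbb EW^2\le\mathbb Ew(Z)^2$, which is finite because $\|Z\|\le R+\|G\|$. Applying Cauchy–Schwarz to $DW$, which needs no independence, we get
$$\mathbb E\varepsilon\le KS^{-1/2},\qquad K:=\sqrt{2N}+\sqrt{2\,\mathbb Ew(Z)^2}.$$

**Iteration.** Let $\varepsilon_k$ be the error in (12) for the biases used at step $k$. Then
$$\|\mu^t-\mu^*\|\le\lambda^t\|\mu^0-\mu^*\|+\sum_{k=0}^{t-1}\lambda^{t-1-k}\varepsilon_k. \tag{14}$$
The sum does not depend on $\mu^0$ and has mean at most $KS^{-1/2}/(1-\lambda)$. Markov's inequality gives (6).

With fixed biases, every $\varepsilon_k$ equals $\varepsilon$. Then (6) holds for all $t$ on the event $\{\varepsilon\le KS^{-1/2}/\delta\}$, which has probability at least $1-\delta$. □

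## D. COMPLEMENTS

### D.1 Proof of Property 3

The vector $v=\mathbb E[m(Z)-m(Z-\Delta)]$ does not depend on $\mu^*$. Since $h'>0$, we have $\langle v,\Delta\rangle>0$. Put $\lambda_0=\|v\|/\|\Delta\|>0$. The first assertion follows from (8).

Now let $S\to\infty$ in (11). We have $\xi\to0$ in probability. By Lemma 2, replacing $\hat m$ by $m$ changes the average by $O(S^{-1/2})$ in mean. By (13), the resulting average tends to $v$ in probability. Hence $M_S(\mu^*+\Delta)\to M(\mu^*+\Delta)$ and $\|\mu^1-\mu^*\|\to\lambda_0\|\Delta\|$ in probability. This gives the second assertion. □

Both conclusions about the exponential factor persist if the population operator is defined with finitely many components. Replace $\nu$, in the data and in the update, by the empirical law $\rho$ of $S\ge2$ biases. Then (8) holds with $m_\rho$, whose Jacobian is the posterior covariance matrix. This matrix has norm at most $R^2$, so the contraction factor tends to zero with $C$. It is also almost surely positive in the direction $\Delta$, so again $\langle v,\Delta\rangle>0$, with $v$ independent of $\mu^*$. Both facts survive averaging over $\rho$.

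### D.2 Dependence on the confidence level

We show that, for $S\ge1/\delta$, the constant $K/\delta$ in Property 2 can be replaced by $K'(N,C,\sigma)\sqrt{\log(2/\delta)}$. We use McDiarmid's inequality [12]: if changing one of $S$ independent arguments changes $F$ by at most $a/S$, then $\mathbb P(|F-\mathbb EF|>x)\le2e^{-2Sx^2/a^2}$.

Call $Y$ *small* if its sub-Gaussian norm $\inf\{b>0:\mathbb Ee^{Y^2/b^2}\le2\}$ is $O(S^{-1/2})$, with a constant depending only on $N$ and $C$. Changing one bias changes $D$ by at most $3/S$, and $\mathbb ED\le\sqrt{2/S}$, so $D$ is small.

Next, write $\xi=\frac1S\sum_sG^s+\zeta$, where $\zeta=\frac1S\sum_s[\eta^{J_s}-m(Z^s)]$. Given $\eta^1,\dots,\eta^S$, the vector $\zeta$ is an average of independent bounded terms. Its conditional mean is an average of i.i.d. bounded, centered functions of the $\eta^j$. Two applications of the inequality to each coordinate show that $\|\zeta\|$ is small, and hence so is $\|\xi\|$.

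By (13) and Chebyshev's inequality, $W\le w_0:=\mathbb Ew(Z)+2\sqrt{\operatorname{Var}w(Z)}$ except with probability at most $1/(2S)\le\delta/2$. Replace $W$ by $w_0$ in (14). Each $\varepsilon_k$ becomes small, and by the triangle inequality so does $(1-\lambda)\sum_k\lambda^{t-1-k}\varepsilon_k$. The sub-Gaussian tail bound at level $\delta/2$ proves the claim. For fixed biases, apply it to the single error $\varepsilon$. □

### D.3 Redrawn biases over an infinite run

Suppose the biases are redrawn independently at each step. Almost surely there are infinitely many steps in which all $S$ of them have first coordinate at least $C/2$. By (2),
$$\limsup_{t\to\infty}\|\mu^t-\mu^*\|\ge \frac C2-\Big\|\frac1S\sum_sZ^s\Big\|.$$
By (13), the right side tends to $C/2$ in probability as $S\to\infty$. So the probability that a bound of the form (6) holds for all $t$ simultaneously tends to zero. In this case the guarantee has to be stated for each $t$, as in Property 2. □
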